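# A short proof of full robustness to separated outliers in a Bayesian location-scale model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Desgagné states that, in a location-scale model with prior $1/\sigma$ and symmetric densities whose tails are L-exponentially varying with $\gamma<1$, the posterior forgets outliers that tend to $\pm\infty$. We give a proof that consists of one pointwise bound and one use of dominated convergence. It requires that the non-outliers be distinct and outnumber the outliers on each side, and that the outliers stay a fixed distance apart. Their rates of divergence are otherwise arbitrary. The original statement has no spacing condition, and we show that it is false without one. Its claim on the decay of the posterior density also fails near the boundary points $(x_i,0)$, and we prove it away from them. The same argument determines exactly the paths of outliers along which the posterior converges to that of the reduced sample.

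**Key words:** Bayesian inference, Outlier, Full robustness, Location-scale model, Slowly varying function, Tied observations.

## 1 Introduction

With sufficiently heavy tails, a Bayesian model discards extreme observations by itself. For a location parameter, this goes back to De Finetti (1961), Dawid (1973) and O'Hagan (1979). Desgagné (preprint) stated a theorem of this kind for location and scale jointly, with outliers diverging at arbitrary rates, but left its main tail estimate and one of its four conclusions unproved. Desgagné (2015) gave a proof for a common log-regularly varying density and linear paths $x_i=a_i+b_i\omega$. Regression was treated by Desgagné and Gagnon (2019) and Gagnon, Desgagné and Bédard (2020).

Two later papers aim at simple proofs, both for regression and linear paths. Hamura (2023) treats one explicit family of densities under a proper prior, using a covering lemma and a product inequality. Gagnon (2025) uses a proper prior with exponential-type tails for the coefficients and finite inverse moments for the scale. Neither result covers the prior $1/\sigma$.

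We keep the outline of this earlier work, which is explicit in Hamura (2023). One divides by the densities of the outliers, applies dominated convergence far from them, and counts powers near them, where the density of a close observation is integrated out. The simplification is to replace $\mu$ by its nearest observation in all the other factors of the likelihood. This rests on a half-distance inequality familiar from convolutions of heavy-tailed densities. It separates the variables and gives one bound on the whole parameter space. No covering lemma, splitting of the range of $\sigma$ or preliminary proof of propriety is needed.

Section 2 gives the required facts on tails, and Section 3 describes the model. The theorem is stated in Section 4, along with the two corrections that the original statement needs, and is proved in Section 5. Section 6 shows that corrections are unavoidable and treats outliers that approach one another.

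## 2 L-exponentially varying tails

In this section, $f$ is a continuous, positive, symmetric density on $\mathbb R$, and $g(z)=|z|f(z)$ is non-increasing for large $z$. Hence $f$ and $g$ are bounded, and $g(z)\to0$ as $|z|\to\infty$ because $f$ is integrable.

**Definition 1** (Desgagné, preprint). *For $\gamma,\delta\ge0$ and $\alpha\in\mathbb R$, write $g\in L_{\gamma,\delta,\alpha}(\infty)$ if*
$$g(z)=e^{-\delta(\log z)^\gamma}(\log z)^{-\alpha}S(z),\qquad z>1,$$
*where $S(z^\nu)/S(z)\to1$ as $z\to\infty$ for every $\nu>0$.*

This definition is used only through the next proposition, which is also stated in the preprint.

**Proposition 1.** *If $g\in L_{\gamma,\delta,\alpha}(\infty)$ with $\gamma<1$, then $g$ is slowly varying: $g(cz)/g(z)\to1$ as $z\to\infty$ for every $c>0$.*

*Proof.* Put $z=e^u$ and $c=e^h$. Then $(u+h)^\gamma-u^\gamma\to0$ and $(u+h)/u\to1$. The function $u\mapsto S(e^u)$ is positive, continuous and slowly varying. By Karamata's uniform convergence theorem (Bingham, Goldie and Teugels, 1987, Theorem 1.2.1), $S(e^{\nu u})/S(e^u)\to1$ uniformly for $\nu$ in compact subsets of $(0,\infty)$. Take $\nu=1+h/u$. □

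The following estimates are standard. The first is a form of Potter's bound (ibid., Theorem 1.5.6).

**Proposition 2.** *If $g$ is slowly varying and $\epsilon>0$, there is a constant $C$ such that*
$$g(u)\le C(1+v/u)^\epsilon g(v)\qquad\text{for } u>0,\ v\ge1,\tag{1}$$
$$f(u)\le Cf(v)\qquad\text{for } |v|\le2|u|+1.\tag{2}$$
*Moreover, for fixed $\mu\in\mathbb R$ and $\sigma>0$,*
$$\sigma^{-1}f((x-\mu)/\sigma)/f(x)\to1\qquad\text{as }|x|\to\infty.\tag{3}$$

*Proof.* Choose $A\ge1$ such that, on $[A,\infty)$, $g$ is non-increasing and $g(z)\le2^\epsilon g(2z)$. For $u,v\ge A$, let $N\ge0$ be the least integer with $2^Nu\ge v$. Then $g(u)\le2^{N\epsilon}g(v)$ and $2^N\le2(1+v/u)$, which gives (1). In general, replace $u$ and $v$ by $\max(u,A)$ and $\max(v,A)$. This costs only a constant, since $g$ is bounded above, and bounded away from zero on $[1,A]$.

In (2), if $|v|\ge2$ then $|u|\ge|v|/4$, and (1) applies. If $|v|<2$, use $\sup f<\infty$ and $\min_{[-2,2]}f>0$.

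The ratio in (3) equals $|x|/|x-\mu|$ times $g(|x-\mu|/\sigma)/g(|x|)$. For large $|x|$, the value $g(|x-\mu|/\sigma)$ lies between $g(2|x|/\sigma)$ and $g(|x|/(2\sigma))$, and both are equivalent to $g(|x|)$. □

## 3 Context

The model is that of Desgagné (preprint).

i) Given $(\mu,\sigma)\in\mathbb R\times(0,\infty)$, the $n$ observations are independent, and $x_i$ contributes the factor
$$\ell_i(\mu,\sigma)=\sigma^{-1}f_i((x_i-\mu)/\sigma)$$
to the likelihood. Each $f_i$ is a continuous, positive, symmetric density, and $g_i(z)=|z|f_i(z)$ is non-increasing for large $z$.

ii) The prior is the improper measure $d\Pi=d\mu\,d\sigma/\sigma$.

The $k$ non-outliers, indexed by $K$, are fixed. The outliers are indexed by a non-empty set $O$, and $l$ of them are negative and $r$ positive. Put $\omega=\min_{j\in O}|x_j|$. Limits as $\omega\to\infty$ are taken along arbitrary sequences of samples, so the outliers may have unrelated orders of magnitude.

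Write $m(\mathbf x_n)$ and $\pi(\mu,\sigma\mid\mathbf x_n)$ for the marginal and the posterior density given the whole sample. Write $m(\mathbf x_k)$ and $\pi(\mu,\sigma\mid\mathbf x_k)$ for those given the non-outliers alone. With
$$H=\frac{\prod_{i=1}^n\ell_i}{\prod_{j\in O}f_j(x_j)},\qquad L=\prod_{i\in K}\ell_i,$$
we have
$$\int H\,d\Pi=\frac{m(\mathbf x_n)}{\prod_{j\in O}f_j(x_j)},\qquad \int L\,d\Pi=m(\mathbf x_k),\tag{4}$$
and, when these integrals are finite,
$$\sigma\pi(\mu,\sigma\mid\mathbf x_n)=\frac{H(\mu,\sigma)}{\int H\,d\Pi},\qquad \sigma\pi(\mu,\sigma\mid\mathbf x_k)=\frac{L(\mu,\sigma)}{\int L\,d\Pi}.\tag{5}$$
Finally, for any index $a$, define
$$B_a(\sigma)=\frac{\prod_{i\ne a}\ell_i(x_a,\sigma)}{\prod_{j\in O}f_j(x_j)}.$$

## 4 Resolution of conflicts

**Theorem 1.** *In the context of Section 3, suppose that*

i) *each $g_i$ belongs to a class $L_{\gamma,\delta,\alpha}(\infty)$ with $\gamma<1$, or more generally is slowly varying;*

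ii) *$k>\max(l,r)$;*

iii) *the non-outliers are distinct, and any two outliers are at least $d$ apart, for some fixed $d>0$.*

*Then $m(\mathbf x_k)$ is finite, $m(\mathbf x_n)$ is finite for large $\omega$, and as $\omega\to\infty$:*

a) $m(\mathbf x_n)\sim m(\mathbf x_k)\prod_{j\in O}f_j(x_j)$;

b) $\pi(\mu,\sigma\mid\mathbf x_n)\to\pi(\mu,\sigma\mid\mathbf x_k)$ *for every $\mu\in\mathbb R$ and $\sigma>0$;*

c) *if also $|\mu|+|\log\sigma|\to\infty$, at any rate, then*
$$\Big(\sigma+\min_i|x_i-\mu|\Big)\,\sigma\pi(\mu,\sigma\mid\mathbf x_n)\to0;$$
*in particular, $\sigma\pi(\mu,\sigma\mid\mathbf x_n)\to0$ provided $(\mu,\sigma)$ stays a fixed distance away from the points $(x_i,0)$;*

d) *the posterior given $\mathbf x_n$ converges in total variation, hence in law, to the posterior given $\mathbf x_k$.*

The preprint assumes $k-(l+r)\ge2$. This implies condition ii), which is the weaker count used by Desgagné (2015). In two other respects, the statement in the preprint is false and has been corrected.

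First, it omits condition iii). However, any tie makes the posterior improper. Even without ties, four distinct non-outliers and the two outliers $\omega$ and $\omega+\omega^{-3}$ satisfy its hypotheses and violate a), b) and d).

Second, its result c) has no proviso. However, $\sigma\pi(\mu,\sigma\mid\mathbf x_n)$ is unbounded near each point $(x_i,0)$.

These facts are proved in Section 6. There we also show that the proof applies to every path on which a), b) or d) is true.

**Theorem 2.** *Assume condition i), and let there be $k\ge2$ distinct non-outliers. Along any sequence of samples with $\omega\to\infty$, each of a), b) and d) is equivalent to*
$$T:=\sum_{a\in O}\int_0^\infty B_a(\sigma)\,\frac{d\sigma}{\sigma}\to0.$$

Here each of a), b) and d) is understood to include that $m(\mathbf x_n)$ is eventually finite.

## 5 Proof of Theorem 1

Take $\epsilon=1/(4n)$ and $\omega\ge1+2\max_{i\in K}|x_i|$. Constants $C$ may change from line to line, but do not depend on $\mu$, $\sigma$ or the outliers.

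### 5.1 Proof of result a)

Let $x_a$ be an observation nearest to $\mu$. For every $i$, the triangle inequality gives $|x_i-x_a|\le2|x_i-\mu|$, so $\ell_i(\mu,\sigma)\le C\ell_i(x_a,\sigma)$ by (2). Therefore
$$H(\mu,\sigma)\le C\,\ell_a(\mu,\sigma)B_a(\sigma).\tag{6}$$
Since $\ell_a$ integrates to 1 in $\mu$, only a function of $\sigma$ remains to be bounded.

By ii), $k\ge2$. So for each $a$ we can fix a non-outlier $b=b(a)\ne a$. Put
$$D_a=|x_a-x_b|,\qquad \varphi_b(z)=(1+1/z)^{1/4}g_b(z)\quad(z>0).$$
The distance $D_a$ is a positive constant if $a\in K$, and lies between $|x_a|/2$ and $2|x_a|$ if $a\in O$. The function $\varphi_b$ is bounded and tends to 0 at $0$ and $\infty$. Also $\int_0^\infty\varphi_b(z)\,dz/z<\infty$, because $f_b$ is a bounded density.

**Lemma 1.** *For every $a$ and every $\sigma>0$,* $\;B_a(\sigma)\le C D_a^{-1/2}\varphi_b(D_a/\sigma)$.

*Proof.* For $i\ne a$,
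$$\ell_i(x_a,\sigma)=\frac{g_i(|x_i-x_a|/\sigma)}{|x_i-x_a|}\le\frac C{|x_i-x_a|}.\tag{7}$$
For an outlier $j\ne a$, put $t=|x_j|/|x_j-x_a|$. Then (1) gives
$$\frac{\ell_j(x_a,\sigma)}{f_j(x_j)}=t\,\frac{g_j(|x_j|/(t\sigma))}{g_j(|x_j|)}\le C(1+t)^{1+\epsilon}(1+\sigma)^\epsilon.\tag{8}$$
We keep the factor $\ell_b(x_a,\sigma)$ of $B_a$, and apply (7) to the other non-outliers and (8) to the outliers $j\neq a$.

If $a\in K$, then $t\le2$, so $B_a(\sigma)\le C(1+\sigma)^{1/4}\ell_b(x_a,\sigma)$.

If $a\in O$, the $k-1$ other non-outliers contribute at most $C|x_a|^{1-k}$. By (1) with $u=1$, we have $1/f_a(x_a)\le C|x_a|^{1+\epsilon}$. Outliers of the opposite sign have $t\le1$. Those of the same sign have $t\le1+|x_a|/d$, and there are at most $q-1$ of them, where $q=\max(l,r)$. Hence
$$B_a(\sigma)\le C|x_a|^{1-k+q(1+\epsilon)}(1+\sigma)^{n\epsilon}\,\ell_b(x_a,\sigma).\tag{9}$$
By ii), the exponent of $|x_a|$ is at most $q\epsilon\le1/4$.

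In both cases, $B_a(\sigma)\le CD_a^{1/4}(1+\sigma)^{1/4}\ell_b(x_a,\sigma)$. Now substitute $\ell_b(x_a,\sigma)=g_b(D_a/\sigma)/D_a$ and $1+\sigma\le CD_a(1+\sigma/D_a)$. □

Combining (6) with Lemma 1, whenever $x_a$ is nearest to $\mu$ we have $H\le CG_a$, where
$$G_a(\mu,\sigma)=D_a^{-1/2}\,\ell_a(\mu,\sigma)\,\varphi_b(D_a/\sigma),\qquad \int G_a\,d\Pi=D_a^{-1/2}\int_0^\infty\varphi_b(z)\,\frac{dz}z.\tag{10}$$

Let $V$ be the set of $(\mu,\sigma)$ such that some non-outlier is an observation nearest to $\mu$. Each fixed point lies in $V$ for large $\omega$, so $H\mathbf 1_V\to L$ pointwise by (3). Moreover $H\mathbf 1_V\le C\sum_{a\in K}G_a$, which is integrable and does not depend on the outliers. By dominated convergence, $L$ is integrable and $H\mathbf 1_V\to L$ in $L^1(\Pi)$.

Outside $V$, we have $H\le C\sum_{a\in O}G_a$, whose integral is at most $C\omega^{-1/2}$ by (10). Thus
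$$\int|H-L|\,d\Pi\to0.\tag{11}$$
By (4), this proves the finiteness of the marginals and result a).

### 5.2 Proof of result b)

We have $H\to L$ pointwise by (3), and $\int H\,d\Pi\to\int L\,d\Pi>0$ by (11). Result b) follows from (5).

### 5.3 Proofs of results c) and d)

By (11), $H/\int H\,d\Pi\to L/\int L\,d\Pi$ in $L^1(\Pi)$. This is result d).

For c), let $\psi_a(z)=(1+|z|)f_a(z)$, which is bounded and tends to 0 at $\pm\infty$. If $x_a$ is nearest to $\mu$, then (5), result a) and the bound $H\le CG_a$ give, for large $\omega$,
$$(\sigma+|x_a-\mu|)\,\sigma\pi(\mu,\sigma\mid\mathbf x_n)\le CD_a^{-1/2}\,\psi_a\!\Big(\frac{x_a-\mu}\sigma\Big)\,\varphi_b\!\Big(\frac{D_a}\sigma\Big).$$
For $a\in O$, the right side is at most $C\omega^{-1/2}$. For $a\in K$, the last factor is small when $|\log\sigma|$ is large. When $|\log\sigma|$ is bounded, the factor $\psi_a$ is small for large $|\mu|$. This proves c) and completes the proof of Theorem 1. □

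*Remark.* The limit (11) persists if $\Pi$ is multiplied by a bounded function. So a), b) and d) also hold for any non-null prior with $\sigma\pi(\mu,\sigma)$ bounded, which is the class considered by Desgagné (2015).

## 6 Ties and nearly tied outliers

Nothing in this section is needed for Theorem 1. We assume condition i), and $c$ denotes a positive constant.

Inequality (6) has a converse. On $W_a=\{(\mu,\sigma):|\mu-x_a|\le\sigma\}$, we have $|x_i-\mu|/\sigma\le|x_i-x_a|/\sigma+1$. Hence $\ell_i(\mu,\sigma)\ge c\,\ell_i(x_a,\sigma)$ by (2). Integrating over $\mu$ gives, for every sample and every $a$,
$$\int_{W_a}H\,d\Pi\ge c\int_0^\infty B_a(\sigma)\,\frac{d\sigma}\sigma,\tag{12}$$
with $c$ independent of the sample.

**Proof of Theorem 2.** The case $a\in K$ of Lemma 1 uses only that there are $k\ge2$ distinct non-outliers. So $H\mathbf 1_V\to L$ in $L^1(\Pi)$, as before. By (6), the integral of $H$ outside $V$ is at most $CT$. Thus $T\to0$ implies (11), and hence a), b) and d).

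Conversely, b) implies a), by (5) and $H\to L$. Result d) also implies a), even if only convergence in law is assumed. Indeed, a fixed compact rectangle $Q$ of positive area eventually lies in $V$, so $\int_QH\,d\Pi\to\int_QL\,d\Pi>0$. Convergence of the posterior probability of $Q$ then forces $\int H\,d\Pi\to\int L\,d\Pi$.

Finally, assume a) and let $a\in O$. Each fixed point eventually lies outside $W_a$, so Fatou's lemma gives $\liminf\int_{W_a^c}H\,d\Pi\ge\int L\,d\Pi$. Therefore $\int_{W_a}H\,d\Pi\to0$, and (12) gives $T\to0$. □

The next proposition concerns ties and result c). For Student-$t$ models, the danger that repeated observations pose to propriety was pointed out by Fernández and Steel (1999).

**Proposition 3.** *Fix a sample of size $n\ge2$.*

i) *$m(\mathbf x_n)<\infty$ if and only if the observations are distinct. The same holds for the reduced sample if $k\ge2$.*

ii) *If the observations are distinct, then $\sigma\pi(x_a,\sigma\mid\mathbf x_n)\to\infty$ as $\sigma\to0$, for every $a$.*

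*Proof.* Here constants may depend on the sample. If the observations are distinct, bound all but one of the factors of $B_a$ by (7). The remaining factor satisfies $\int_0^\infty\ell_b(x_a,\sigma)\,d\sigma/\sigma=1/(2|x_b-x_a|)$. So (6) gives $m(\mathbf x_n)<\infty$.

If $x_i\ne x_a$, then (1) with $u=1$ and $\epsilon=1/n$ gives $\ell_i(x_a,\sigma)\ge c\sigma^{1/n}$ for small $\sigma$. If $x_i=x_a$, then $\ell_i(x_a,\sigma)=f_i(0)/\sigma$. A tie at $x_a$ therefore makes $B_a(\sigma)\ge c$ for small $\sigma$, and $m(\mathbf x_n)=\infty$ by (12). These arguments also apply with no outliers, that is, to the reduced sample.

Without ties, the same bounds give $\sigma\pi(x_a,\sigma\mid\mathbf x_n)\ge c\sigma^{-1/n}$ for small $\sigma$. □

Taking $\mu=x_a$ and letting $\sigma\to0$ fast enough as $\omega\to\infty$ thus contradicts the unrestricted form of c).

The last proposition shows how fast the outliers may approach one another.

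**Proposition 4.** *Let there be $k\ge2$ distinct non-outliers. Let $\theta\ge0$, $q=\max(l,r)$ and $p=q+\theta(q-1)$.*

i) *If $k>p$ and any two outliers are at least $\omega^{-\theta}$ apart, all the conclusions of Theorem 1 hold.*

ii) *If $k<p$, $l=0$ and the outliers are $\omega+j\omega^{-\theta}$ for $0\le j<r$, then a), b) and d) all fail.*

*Proof.* i) In Lemma 1, for $a\in O$, outliers of the same sign now have $t\le2|x_a|^{1+\theta}$. So (9) holds with $p$ in place of $q$. Take $\epsilon=\min(k-p,1)/(4n)$. The final substitution in that proof then gives
$$B_a(\sigma)\le CD_a^{p-k+2n\epsilon}\varphi_b(D_a/\sigma)\le CD_a^{-(k-p)/2}\varphi_b(D_a/\sigma).$$
The rest of Section 5 uses only that the exponent of $D_a$ is negative.

ii) Take $x_a=\omega$ and $\omega^{-\theta}\le\sigma\le2\omega^{-\theta}$. Each of the $r-1$ other outliers has $\ell_j(x_a,\sigma)\ge c\,\omega^\theta$. Every outlier has $1/f_j(x_j)\ge c\,\omega$, because $g_j$ is bounded. By (1) with $u=1$, each non-outlier has $\ell_i(x_a,\sigma)\ge c\,\omega^{-1-\epsilon(1+\theta)}$. Hence
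$$T\ge c\,\omega^{p-k-k\epsilon(1+\theta)},$$
which tends to $\infty$ if $\epsilon$ is small enough. Now apply Theorem 2. □

The counterexample of Section 4 is the case $k=4$, $r=2$, $\theta=3$.

## 7 Conclusion

Moving $\mu$ to its nearest observation bounds the normalized likelihood by $n$ explicit functions. Those attached to the non-outliers are fixed and integrable, and those attached to the outliers have vanishing mass. Full robustness follows under the tail condition whenever the non-outliers are distinct and outnumber the outliers on each side, and the outliers stay apart. Some spacing condition is necessary, and Theorem 2 gives the exact one.

## 8 References

BINGHAM, N.H., GOLDIE, C.M. and TEUGELS, J.L. (1987) *Regular Variation*, Cambridge: Cambridge University Press.

DAWID, A.P. (1973) Posterior expectations for large observations, *Biometrika*, **60**, 664-667.

DE FINETTI, B. (1961) The Bayesian approach to the rejection of outliers, *Proceedings of the Fourth Berkeley Symposium*, Vol. 1, Berkeley: University of California Press, pp. 199-210.

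DESGAGNÉ, A. (preprint) *Full robustness to outliers in a Bayesian location-scale model*, Université du Québec à Montréal.

DESGAGNÉ, A. (2015) Robustness to outliers in location-scale parameter model using log-regularly varying distributions, *The Annals of Statistics*, **43**, 1568-1595.

DESGAGNÉ, A. and GAGNON, P. (2019) Bayesian robustness to outliers in linear regression and ratio estimation, *Brazilian Journal of Probability and Statistics*, **33**, 205-221.

FERNÁNDEZ, C. and STEEL, M.F.J. (1999) Multivariate Student-t regression models: pitfalls and inference, *Biometrika*, **86**, 153-167.

GAGNON, P. (2025) *Simple proof of robustness for Bayesian heavy-tailed linear regression models*, arXiv:2501.06349.

GAGNON, P., DESGAGNÉ, A. and BÉDARD, M. (2020) A new Bayesian approach to robustness against outliers in linear regression, *Bayesian Analysis*, **15**, 389-414.

HAMURA, Y. (2023) *A simple proof of posterior robustness*, arXiv:2301.06099.

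O'HAGAN, A. (1979) On outlier rejection phenomena in Bayes inference, *Journal of the Royal Statistical Society*, Ser. B, **41**, 358-367.
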